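\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dirac}{\boldsymbol\delta}

\title{A Short Proof of the Generalization Bound for\\ Equivariant Networks on Markov Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Chen and Sheng stated a spectrally normalized margin bound for equivariant neural networks trained on a uniformly ergodic Markov chain. We give a short, self-contained proof. It adds Gaussian noise to the weights at dyadic scales and compares consecutive scales by one PAC-Bayesian inequality. It uses no symmetrization, covering numbers or sparsification, and it quotes no concentration theorem. The group enters through a single trace computation. The resulting bound has explicit constants, has a smaller multiplicity factor, and holds for every initial distribution. Its complexity term carries the square root of the mixing time, which the original statement does not display. An example shows that this factor is necessary: the original statement is true for each chain, but false if its hidden constant must be the same for all chains.
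\end{abstract}

\noindent\textbf{Key words.} Equivariant neural networks; margin bound; PAC-Bayes; chaining; Markov data.

\smallskip
\noindent\textbf{MSC codes.} 68Q32, 68T07, 60J05.

\section{Introduction}
Margin bounds control the test error of a neural network by its training loss and the norms of its weights. For independent data, Bartlett, Foster and Telgarsky \cite{BFT} obtained such a bound from covering numbers, and Neyshabur, Bhojanapalli and Srebro \cite{NBS} obtained one from random perturbations of the weights. Behboodi, Cesa and Cohen \cite{BCC} carried the second method over to networks whose layers commute with a group action.

Li, Wang, Chen and Sheng \cite{LWCS} considered such networks when the $n$ samples form a Markov chain. Their main theorem \cite[Theorem 3.8]{LWCS} asserts that, with probability at least $1-\delta$, every equivariant network $H_\W$ with prescribed spectral norm bounds satisfies
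\begin{equation}\label{eq:target}
\Pr\Big(\arg\max_i H_\W(x)_i\ne y\Big)\le \widehat{\mathcal R}_\gamma(H_\W)+\widetilde{\mathcal O}\left(\frac{\|X\|_FR_\W}{\gamma n}\ln(2D)+\sqrt{\frac{\tau_{\min}\ln(2/\delta)}{2n}}+C_n\right).
\end{equation}
Here $R_\W$ and $D$ describe the network, while $\tau_{\min}$ and $C_n$ describe the chain. All are defined in Section~\ref{sec:prelim}. The purpose of this paper is a simpler proof of \eqref{eq:target}. There are two tasks.

\textbf{(1) Handle the Dependence Between Samples.} The argument in \cite{LWCS} passes to a Rademacher complexity through three imported results: Paulin's bounded differences inequality \cite{Paulin}, Rudolf's mean square error bound \cite{Rudolf}, and a symmetrization identity attributed to \cite{Truong}. That identity is false in the form used (Section~\ref{sec:example}). We replace all three by the inequality $e^{-a-a^2}\le 1-a+a^2$. Its left side is bounded in $a$, so mixing in total variation applies to it directly.

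\textbf{(2) Measure the Size of the Equivariant Class.} In \cite{LWCS}, each layer is put in block form and covered by Maurey's lemma, with separate estimates for real, complex and quaternionic blocks. The covers are then composed and inserted into Dudley's integral. We add a Gaussian equivariant matrix $\Gamma$ to each layer instead. All we need to know about it is $\E\|\Gamma x\|^2$ for one fixed vector $x$, and this is a dimension count.

\subsection{Main Contributions}
\begin{itemize}
\item We prove the margin bound (Theorem~\ref{thm:main}) from three short lemmas and a telescoping sum. The only outside ingredients are textbook inequalities and Schur's lemma.
\item We keep the full generality of \eqref{eq:target}: arbitrary Lipschitz activations, unbounded inputs, the ramp loss, the empirical norm $\|X\|_F$, and Frobenius norms read off the trained weights. The factor $\ln(2D)$ and the term $C_n$ disappear, and each multiplicity in $R_\W$ is divided by the dimension of its representation.
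\item We determine what $\widetilde{\mathcal O}$ has to hide. Corollary~\ref{cor:target} gives \eqref{eq:target} with a hidden factor $O(\sqrt{\tau_{\min}}\,\ln^{3/2}n)$. We do not prove \eqref{eq:target} with only logarithms and a universal constant hidden, because that version is false. Proposition~\ref{prop:example} shows that the factor $\sqrt{\tau_{\min}}$ is optimal up to logarithms.
\end{itemize}

\subsection{Related Work}
\textbf{Perturbed and compressed networks:} Gaussian weight noise and the layerwise error recursion come from \cite{NBS}. The division of the error among layers with exponent $2/3$ comes from \cite{BFT}. The closest method to ours is that of \cite{BCC}, which already uses Gaussian equivariant noise and gains the dimension of the representation. It needs a tail bound on the spectral norm of the noise, which brings in the multiplicities of two adjacent layers. It also assumes independent bounded inputs and homogeneous activations, so it does not give \eqref{eq:target}. Approximating a network in mean square, one input at a time, is an idea found in the compression arguments of Daniely and Granot \cite{DG} and Shamir \cite{Shamir}.

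\textbf{PAC-Bayes and chaining:} PAC-Bayesian bounds go back to McAllester \cite{McAllester}. Audibert and Bousquet \cite{AB} combined them with chaining and variance estimates; see also \cite{CSDD}, and \cite{ZTL} for chains of random approximations. Exponential inequalities normalized by the sum of an empirical and a true variance are due to Bercu and Touati \cite{BT} and Delyon \cite{Delyon}. Averaging their parameter against a Gaussian is the method of mixtures \cite{PKL}.

\textbf{Dependent data:} Splitting a sum into residue classes and recombining them by convexity is Hoeffding's device \cite{Hoeffding}. The usual route to uniform bounds is Yu's blocking method \cite{Yu}; using it to repair \cite{LWCS} would leave all of task (2) in place. Recent PAC-Bayesian bounds for dependent samples include \cite{ACN,KA} and the self-normalized bounds of \cite{BA}. That mixing can cost a multiplicative factor in sample size is known in regression \cite{NWBJN}. We claim none of these techniques as new. Our contribution is their combination into a short proof of \eqref{eq:target}, for which we know of no earlier argument besides that of \cite{LWCS}.

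\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the three lemmas and the theorem. Section~\ref{sec:example}, which the proof does not use, shows that the dependence on the mixing time is necessary. Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:markov}--\ref{app:main} contain the remaining proofs.

\section{Preliminaries and Notations}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\dirac_u$ for the point mass at $u$. Throughout, $n\ge3$.

\subsection{Equivariant Neural Network}
Let $G$ be a compact group with orthogonal representations $\rho_l$ on $\R^{d_l}$ for $0\le l\le L$. (Orthogonality is used in \cite{LWCS} as well, through the change of basis to block form.) The equivariant matrices of layer $l$ form the linear space
\[
\mathcal E_l=\{W\in\R^{d_l\times d_{l-1}}: W\rho_{l-1}(g)=\rho_l(g)W\text{ for all }g\in G\},
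\]
which we equip with the Frobenius inner product. Fix numbers $c_l,s_l>0$ and $c_l$-Lipschitz maps $\sigma_l:\R^{d_l}\to\R^{d_l}$ with $\sigma_l(0)=0$. For $\W=(W_1,\dots,W_L)$ in $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_L$, put
\[
H_\W(x)=\sigma_L(W_L\,\sigma_{L-1}(\cdots\sigma_1(W_1x)\cdots)).
\]
We call $\W\in\mathcal E$ \emph{admissible} if $\|W_l\|_2\le s_l$ for all $l$.

For a real irreducible representation $\psi$, let $m_{l,\psi}$ be its multiplicity in $\rho_l$, and let $c_\psi$ be the dimension of the space of matrices commuting with $\psi$. By Schur's lemma, the equivariant linear maps from $\psi$ to $\rho_l$ form a space of dimension $c_\psi m_{l,\psi}$. Our complexity measure is
\begin{equation}\label{eq:A}
A_\W=\Big(\prod_{l=1}^Lc_ls_l\Big)\left(\sum_{l=1}^L\Big(\frac{\sqrt{\kappa_l}\,\|W_l\|_F}{s_l}\Big)^{2/3}\right)^{3/2},\qquad
\kappa_l=\max_\psi\frac{c_\psi m_{l,\psi}}{\dim\psi}.
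\end{equation}
The quantity $R_\W$ in \eqref{eq:target} is the same expression with $\max_\psi c_\psi m_{l,\psi}$ in place of $\kappa_l$. Hence $A_\W\le R_\W$. Also $D=\max_l\sum_\psi c_\psi m_{l,\psi}m_{l-1,\psi}\dim\psi$, which is at least $1$ unless $\mathcal E=\{0\}$.

\subsection{Markov Datasets}
The sample $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, is a uniformly ergodic Markov chain on $Z=\R^{d_0}\times\{1,\dots,d_L\}$, where $d_L\ge2$. It has kernel $Q$, initial distribution $\nu$ and stationary distribution $\pi$. The matrix $X$ has columns $x_1,\dots,x_n$. With total variation distance normalized to lie in $[0,1]$, the only parameter of the chain in our proof is
\begin{equation}\label{eq:t}
t=t_{\rm mix}(1/n),\qquad t_{\rm mix}(\epsilon)=\min\Big\{s\ge1:\sup_z\|Q^s(z,\cdot)-\pi\|_{\rm tv}\le\epsilon\Big\}.
\end{equation}

For the comparison with \eqref{eq:target}, let $\bar d(s)=\sup_{z,z'}\|Q^s(z,\cdot)-Q^s(z',\cdot)\|_{\rm tv}$. Following Paulin \cite{Paulin}, set\footnote{In quoting this definition, \cite{LWCS} writes $t_{\rm mix}(\epsilon)$ for $\tau(\epsilon)$. For a fixed chain this changes $\tau_{\min}$ by a constant factor. Since $t_{\rm mix}(\epsilon)\le\tau(\epsilon)$, Proposition~\ref{prop:example} holds with either definition.}
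\[
\tau(\epsilon)=\min\{s\ge1:\bar d(s)\le\epsilon\},\qquad \tau_{\min}=\inf_{0\le\epsilon<1}\tau(\epsilon)\Big(\frac{2-\epsilon}{1-\epsilon}\Big)^2.
\]
The number $\bar d(s)$ is the best factor by which $Q^s$ contracts the oscillation of bounded functions. It is therefore submultiplicative, and it dominates the supremum in \eqref{eq:t}. Since $\epsilon\le e^{-(1-\epsilon)}$, we get $t\le\tau(\epsilon)\lceil\frac{\ln n}{1-\epsilon}\rceil\le\tau(\epsilon)\frac{2-\epsilon}{1-\epsilon}\ln n$, and so
\begin{equation}\label{eq:ttau}
t\le\tau_{\min}\ln n.
\end{equation}
Finally, if $\beta$ is the norm of $Q$ on the mean-zero functions in $L_2(\pi)$, the last term of \eqref{eq:target} is
\[
C_n=\Big(\frac{2}{n(1-\beta)}+\frac{64}{n^2(1-\beta)^2}\Big\|\frac{d\nu}{d\pi}-1\Big\|_{L_2(\pi)}\Big)^{1/2}.
\]

\subsection{Generalization Bound}
For a bounded measurable $f:Z\to\R$, write $\pi f=\int f\,d\pi$ and $\pi_nf=\frac1n\sum_if(z_i)$, and put
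\[
\Delta f=\pi f-\pi_nf,\qquad \|f\|_S^2=\pi(f^2)+\pi_n(f^2).
\]
Fix $\gamma>0$ and let $l_\gamma(a)=\min\{1,\max\{0,1-a/\gamma\}\}$. The margin loss of $H_\W$ is
\[
h_\W(x,y)=l_\gamma\Big(H_\W(x)_y-\max_{i\ne y}H_\W(x)_i\Big).
\]
Its population and empirical means are $\mathcal R_\gamma(H_\W)=\pi h_\W$ and $\widehat{\mathcal R}_\gamma(H_\W)=\pi_nh_\W$. A misclassified point has loss $1$, so the error probability in \eqref{eq:target}, taken over $(x,y)\sim\pi$, is at most $\mathcal R_\gamma(H_\W)$. For all $\U,\W\in\mathcal E$,
\begin{equation}\label{eq:lip}
|h_\U(x,y)-h_\W(x,y)|\le\min\Big\{1,\frac2\gamma\|H_\U(x)-H_\W(x)\|\Big\}.
\end{equation}

The relative entropy is $\KL(q\|\mu)=\E_q\ln\frac{dq}{d\mu}$, or $+\infty$ if there is no density. It is additive over products. If $\mu\ge w\mu'$ for some $w>0$, then $\KL(q\|\mu)\le\KL(q\|\mu')+\ln(1/w)$. Between Gaussians with common covariance $\theta^2I$ whose means differ by $v$, it equals $\|v\|^2/(2\theta^2)$.

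\section{Main Results}\label{sec:main}
Subsection~\ref{sec:markov} treats the chain without reference to networks. Subsection~\ref{sec:networks} treats the network without reference to the data, and then combines the two.

\subsection{Generalization Bound for Random Functions with Markov Datasets}\label{sec:markov}
The first lemma bounds the gap of a random function by its mean square and a relative entropy.

\begin{lemma}\label{lem:markov}
Let $(f_u)$ be a jointly measurable family of functions $Z\to[-1,1]$, and let $\mu$ be a distribution on the index $u$, neither depending on $S$. Let $\delta'\in(0,1)$. With probability at least $1-\delta'$, every distribution $q$ satisfies
\[
\big(\E_{u\sim q}|\Delta f_u|\big)^2\le\frac{4t}{n}\Big(\E_{u\sim q}\|f_u\|_S^2+\frac1n\Big)\Big(\KL(q\|\mu)+\ln\frac{16\sqrt n}{\delta'}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

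\subsection{Generalization Bound for Equivariant Neural Networks}\label{sec:networks}
\subsubsection{Gaussian Noise for Equivariant Linear Models}
Let $\Gamma_l$ be a standard Gaussian element of $\mathcal E_l$, that is, one with independent $N(0,1)$ coordinates in an orthonormal basis. The next lemma is our only use of the group.

\begin{lemma}\label{lem:linear}
For all $x\in\R^{d_{l-1}}$ we have $\E\|\Gamma_lx\|^2\le\kappa_l\|x\|^2$. Consequently $\|W\|_2\le\sqrt{\kappa_l}\,\|W\|_F$ for all $W\in\mathcal E_l$.
\end{lemma}
\begin{proof}
Split $\R^{d_{l-1}}$ into orthogonal irreducible subspaces. A matrix is equivariant exactly when its restrictions to them are, and their squared Frobenius norms add. So the restrictions of $\Gamma_l$ are independent standard Gaussians. The cross terms in $\E\|\Gamma_lx\|^2$ therefore vanish, and we may assume that $x$ lies in one such subspace $V$, of type $\psi$.

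Let $\Gamma$ be the restriction of $\Gamma_l$ to $V$. The symmetric operator $\E[\Gamma^{\mathsf T}\Gamma]$ on $V$ commutes with $G$, because the representations are orthogonal. Its eigenspaces are thus invariant, so it is a scalar. Its trace is $\E\|\Gamma\|_F^2=c_\psi m_{l,\psi}$, the dimension of the space in which $\Gamma$ lies. Hence the scalar is $c_\psi m_{l,\psi}/\dim\psi\le\kappa_l$.

For the second claim, take $\|W\|_F=1$ and extend $W$ to an orthonormal basis $(B_i)$ of $\mathcal E_l$. Then $\|Wx\|^2\le\sum_i\|B_ix\|^2=\E\|\Gamma_lx\|^2$.
\end{proof}

\noindent\textbf{Remark.} For the trivial group, $\kappa_l=d_l$. If $G$ is finite and $\rho_l$ consists of copies of the regular representation, then $m_{l,\psi}=(d_l/|G|)\dim\psi/c_\psi$, so $\kappa_l=d_l/|G|$. The corresponding factor in $R_\W$ is then $\kappa_l\max_\psi\dim\psi$.

\subsubsection{Generalization Bound of Equivariant Multi-layer Neural Networks}
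Adding such noise to every layer approximates the whole network at a small cost in relative entropy. The estimate holds at each input, so it serves for $\pi$ and $\pi_n$ at once.

\begin{lemma}\label{lem:network}
For every $\eta>0$ there is a distribution $\mu$ on $\mathcal E$ with the following property. For each admissible $\W$ there is a distribution $q$ on $\mathcal E$ such that
\[
\KL(q\|\mu)\le1+\frac{6A_\W^2}{\eta^2},\qquad
\E_{\U\sim q}\|H_\U(x)-H_\W(x)\|^2\le\eta^2\|x\|^2\quad\text{for all }x.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

We use Lemma~\ref{lem:network} at dyadic values of $\eta$ and apply Lemma~\ref{lem:markov} to the differences of consecutive approximations. Summing gives the main result.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $\delta\in(0,1)$ and $t=t_{\rm mix}(1/n)$. For any initial distribution, with probability at least $1-\delta$, every admissible $\W$ satisfies
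\begin{equation}\label{eq:main}
\big|\mathcal R_\gamma(H_\W)-\widehat{\mathcal R}_\gamma(H_\W)\big|\le56\sqrt t\left(\frac{\|X\|_FA_\W}{\gamma n}\ln n+\sqrt{\frac{\ln(16n/\delta)}{n}}\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:target}
With probability at least $1-\delta$, every admissible $\W$ satisfies
\[
\Pr\Big(\arg\max_iH_\W(x)_i\ne y\Big)\le\widehat{\mathcal R}_\gamma(H_\W)+180\ln^{3/2}n\left(\sqrt{\tau_{\min}}\,\frac{\|X\|_FR_\W}{\gamma n}+\sqrt{\frac{\tau_{\min}\ln(2/\delta)}{2n}}\right).
\]
In particular, \eqref{eq:target} holds for every uniformly ergodic chain, with hidden factor $O(\sqrt{\tau_{\min}}\,\ln^{3/2}n)$. Once $\ln n\ge\tau_{\min}$, this factor is at most a universal constant times $\ln^2n$.
\end{corollary}
\begin{proof}
In \eqref{eq:main}, use \eqref{eq:ttau}, $A_\W\le R_\W$, and $\ln(16n/\delta)\le\log_2(16n)\ln(2/\delta)\le5.1\ln n\,\ln(2/\delta)$. To pass to \eqref{eq:target}, note that $\ln(2D)\ge\ln2$ and $C_n\ge0$.
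\end{proof}

\section{Necessity of the Mixing Time Factor}\label{sec:example}
In \eqref{eq:target} the chain appears only in additive terms. The following example shows that it must also multiply the complexity term. It uses the familiar chain that repeats each sample about $\tau$ times.

\begin{proposition}\label{prop:example}
Let $\tau\ge2$ be an integer, $n=\tau^2$ and $\gamma=1$. There are a stationary chain with $\tau_{\min}\le9\tau$ and $C_n=\sqrt{2/\tau}$, and a one-layer architecture with $D=4n^2$, such that with probability at least $1/2$ some admissible $\W$ has
\[
\Pr\Big(\arg\max_iH_\W(x)_i\ne y\Big)=\frac12,\qquad\widehat{\mathcal R}_\gamma(H_\W)=0,\qquad\frac{\|X\|_FR_\W}{\gamma n}\le\frac4{\sqrt\tau}.
\]
\end{proposition}
\begin{proof}
Let $G$ act trivially, and take $L=1$, $d_0=2n^2$, $d_1=2$, $\sigma_1=\mathrm{id}$, $c_1=1$ and $s_1=\sqrt{8\tau}$. Let $\nu=\pi$ be uniform on the pairs $(e_i,y)$, where $e_i$ is a standard basis vector and $y\in\{1,2\}$. Set
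\[
Q(z,\cdot)=(1-1/\tau)\,\dirac_z+\pi/\tau.
\]
Then $\beta=1-1/\tau$ and $\bar d(s)=\beta^s$. This gives the value of $C_n$, and the choice $\epsilon=1/2$ gives $\tau_{\min}\le9\tau$.

Generate the chain from $n$ independent draws from $\pi$. The first draw is used. Each later one is used with probability $1/\tau$, and otherwise the previous state is repeated. The expected number used is at most $2\tau$, so more than $8\tau$ are used with probability at most $1/4$. Two draws share an input with probability at most $n^2/(2d_0)=1/4$.

Suppose that neither happens. Let the $i$-th column of $W_1$ be $e_y$ if $(e_i,y)$ occurs in the sample, and $0$ if $e_i$ does not occur. Then $\|W_1\|_2\le\|W_1\|_F\le s_1$, and every sample point has margin $1$. Under $\pi$ the label is uniform and independent of the input, so the error probability is $1/2$. Finally, $R_\W=\sqrt2\,\|W_1\|_F\le4\sqrt\tau$ and $\|X\|_F/n=1/\tau$.
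\end{proof}

With $\delta=1/4$, the expression inside $\widetilde{\mathcal O}$ in \eqref{eq:target} is $O(\tau^{-1/2}\ln\tau)$, while the gap is $1/2$. The hidden factor must therefore be of order at least $\sqrt\tau/\ln\tau$. All parameters of the example are polynomial in $\tau$, so no power of their logarithms suffices.

\medskip
\noindent\textbf{Remark.} The step of \cite[Appendix B]{LWCS} that loses this factor is the identity
\[
\E\sup_h\sum_i\epsilon_i\big(h(z_i)-h(z_i')\big)=\E\sup_h\sum_i\big(h(z_i)-h(z_i')\big),
\]
where $(z_i')$ is an independent copy of the chain and the $\epsilon_i$ are independent signs. Take the chain above and the class $\{h,-h\}$ with $h(x,y)=(-1)^y$. Fix $n\ge3$ and let $\tau\to\infty$. The left side is at most $\sqrt{2n}$, whereas the right side tends to $n$.

\section{Conclusion}\label{sec:conclusion}
The margin bound for equivariant networks on Markov data rests on two facts. The chain forgets its state after $t$ steps, and a Gaussian equivariant matrix stretches a fixed vector by at most $\sqrt{\kappa_l}$ in mean square. These facts give the bound of \cite{LWCS} with explicit constants and a smaller complexity measure. The dependence on the mixing time is optimal up to logarithms. We have not tried to optimize the powers of $\ln n$.

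\appendix
\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}
For every real $a$ we have $e^{-a-a^2}\le1-a+a^2$. For $a\ge-1$ this follows from $e^{-a}\le1-a+a^2$. For $a<-1$ the left side is below $1$ and the right side is above $1$.

\medskip
\noindent\textbf{Step 1 (An exponential moment).} For a bounded measurable $f$, put
\[
\xi(z)=\exp\big(\pi(f-f^2)-f(z)-f(z)^2\big).
\]
Since $\pm a-a^2\le1/4$, we have $0\le\xi\le\sqrt e$. The inequality above gives $\pi\xi\le e^b(1-b)\le1$, where $b=\pi(f-f^2)$. By the Markov property and \eqref{eq:t},
\[
\E[\xi(z_{i+t})\mid z_1,\dots,z_i]\le1+\sqrt e/n.
\]
Consider the product of the $\xi(z_i)$ over the indices $i\le n$ in one residue class modulo $t$. Condition successively on the past, and bound the first factor by $\sqrt e$. This shows that the product has mean at most $\sqrt e\,(1+\sqrt e/n)^n<9$. The geometric mean of the $t$ products is at most their arithmetic mean, so
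\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac nt\big(\Delta f-\|f\|_S^2\big)\Big)=\E\prod_{i=1}^n\xi(z_i)^{1/t}\le9.
\end{equation}

\noindent\textbf{Step 2 (Normalization).} Let $v(u)=\|f_u\|_S^2+1/n$ and $F(u)=n(\Delta f_u)^2/(4t\,v(u))$. Apply \eqref{eq:mgf} to $\lambda f_u$ and average over $\lambda\sim N(0,t/2)$. Completing the square gives
\[
\E\big[(n\,v(u))^{-1/2}e^{F(u)}\big]\le9.
\]
Since $v(u)\le3$, it follows that $\E e^{F(u)}\le16\sqrt n$ for each $u$.

\medskip
\noindent\textbf{Step 3 (Change of measure).} By Fubini's theorem and Markov's inequality, $\E_\mu e^F\le16\sqrt n/\delta'$ with probability at least $1-\delta'$. On this event, Jensen's inequality gives, for every $q$ with $\KL(q\|\mu)<\infty$,
\[
\E_qF-\KL(q\|\mu)=\E_q\ln\frac{e^F}{dq/d\mu}\le\ln\E_\mu e^F\le\ln\frac{16\sqrt n}{\delta'}.
\]
By Cauchy--Schwarz, $(\E_q|\Delta f_u|)^2\le\frac{4t}n\,\E_qv\cdot\E_qF$, and the lemma follows. \qed

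\section{Proof of Lemma~\ref{lem:network}}\label{app:network}
\noindent\textbf{Step 1 (The two distributions).} Let $P=\prod_lc_ls_l$ and $\epsilon=\eta/(3PL)$, and let $\Gamma_1,\dots,\Gamma_L$ be independent. For a vector $j=(j_1,\dots,j_L)$ of positive integers with sum $|j|$, let $\mu^j$ be the law of $(\epsilon j_ls_l\Gamma_l/\sqrt{\kappa_l})_{l\le L}$. Since $\sum_j2^{-|j|}=1$,
\[
\mu=\frac12\dirac_0+\frac12\sum_j2^{-|j|}\mu^j
\]
is a probability distribution on $\mathcal E$.

Given an admissible $\W$, put $r_l=\sqrt{\kappa_l}\,\|W_l\|_F/s_l$ and $r=(\sum_lr_l^{2/3})^{3/2}$, so that $A_\W=Pr$. By Lemma~\ref{lem:linear}, $\|W_l\|_2\le s_l\min\{1,r_l\}$. Hence
\[
\|H_\W(x)\|\le P\min\{1,r_1,\dots,r_L\}\,\|x\|.
\]
If $\eta\ge P\min\{1,r_1,\dots,r_L\}$, then $q=\dirac_0$ works, since $H_0=0$ and $\KL(\dirac_0\|\mu)\le\ln2$.

Otherwise $\eta<P$, and $\eta<Pr_l$ for all $l$. The latter gives $L\le L^3\le A_\W^2/\eta^2$. Choose $j_l=\lceil L(r_l/r)^{2/3}\rceil$, so that $|j|\le2L$. Let $q$ be the law of $\U=(U_1,\dots,U_L)$, where
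\[
U_l=W_l+\epsilon j_ls_l\Gamma_l/\sqrt{\kappa_l}.
\]

\noindent\textbf{Step 2 (Relative entropy).} The distribution $q$ is a translate of $\mu^j$, and $\mu\ge2^{-2L-1}\mu^j$. Also $\sum_lr_l^2/j_l^2\le r^2/L^2$ by the choice of $j$. Therefore
\[
\KL(q\|\mu)\le(2L+1)\ln2+\sum_l\frac{r_l^2}{2\epsilon^2j_l^2}\le(2L+1)\ln2+\frac{9A_\W^2}{2\eta^2}\le1+\frac{6A_\W^2}{\eta^2}.
\]

\noindent\textbf{Step 3 (Accuracy).} Fix $x$, and let $x^{(l)}$ and $\tilde x^{(l)}$ be the outputs of layer $l$ under $\W$ and $\U$. Put
\[
a_l=\big(\E\|\tilde x^{(l)}-x^{(l)}\|^2\big)^{1/2},\qquad b_l=\|x\|\prod_{i\le l}c_is_i.
\]
Then $a_0=0$ and $\|x^{(l)}\|\le b_l$. The two arguments of $\sigma_l$ differ by
\[
W_l(\tilde x^{(l-1)}-x^{(l-1)})+(U_l-W_l)\tilde x^{(l-1)}.
\]
Since $\Gamma_l$ is independent of $\tilde x^{(l-1)}$, Lemma~\ref{lem:linear} and the triangle inequality in $L_2$ give
\[
a_l\le c_ls_l\big(a_{l-1}+\epsilon j_l(a_{l-1}+b_{l-1})\big),\quad\text{that is,}\quad a_l+b_l\le c_ls_l(1+\epsilon j_l)(a_{l-1}+b_{l-1}).
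\]
Iterating, we obtain
\[
a_L\le P\|x\|\big(e^{\epsilon|j|}-1\big)\le P\|x\|\big(e^{2\eta/(3P)}-1\big)\le\eta\|x\|.
\]
The last step uses $e^{2a/3}\le1+a$ for $a\in[0,1]$, which holds by convexity because $e^{2/3}<2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $\Lambda=\ln(16n/\delta)\ge2$ and $p=64t\Lambda/n$. The second term of \eqref{eq:main} equals $7\sqrt p$, so we may assume $p<1$. Let $K$ be the least integer with $4^Kp\ge1$. Since $p\ge64/n$, we have $K+1\le\log_4n\le\sqrt n$.

We apply Lemma~\ref{lem:markov} with $\delta'=\delta/\sqrt n$, once in Step 1 and $K$ times in Step 3. Its logarithmic term is then $\Lambda$. The families and the distributions $\mu$ will depend neither on $S$ nor on $\W$. So all these applications hold together with probability at least $1-\delta$, and we work on that event.

\medskip
\noindent\textbf{Step 1 (Fix the scale of the inputs).} Suppose that $\pi\{x\ne0\}>p$; the other case is treated at the end. By continuity there is $T>0$ such that
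\[
\varphi(x,y)=\min\{1,\|x\|^2/T^2\}\quad\text{satisfies}\quad\pi\varphi=p.
\]
Apply Lemma~\ref{lem:markov} to the single function $\varphi$. Since $\varphi^2\le\varphi$ and $1/n\le p$, it gives $(p-\pi_n\varphi)^2\le\frac p{16}(2p+\pi_n\varphi)$. Solving this quadratic inequality yields
\begin{equation}\label{eq:scale}
p/2\le\pi_n\varphi\le3p/2.
\end{equation}
In particular, $pT^2\le2T^2\pi_n\varphi\le2\|X\|_F^2/n$.

\medskip
\noindent\textbf{Step 2 (Approximate at each scale).} Fix an admissible $\W$ and write $h=h_\W$. For $0\le k<K$, take $\mu_k$ and $q_k$ from Lemma~\ref{lem:network} with $\eta=2^{k-1}\gamma/T$. Let $\mu_K=q_K=\dirac_0$. Then
\begin{equation}\label{eq:kl}
\KL(q_k\|\mu_k)\le1+\frac{24A_\W^2T^2}{4^k\gamma^2}\qquad(0\le k\le K).
\end{equation}
Draw $\U_k\sim q_k$ independently and put $h_k=h_{\U_k}$. From now on $\E$ averages over these draws only. For $k<K$, Lemma~\ref{lem:network} and \eqref{eq:lip} give
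\[
\E(h_k(z)-h(z))^2\le\min\{1,4^k\|x\|^2/T^2\}\le4^k\varphi(z)\quad\text{for every }z=(x,y).
\]
Integrating against $\pi+\pi_n$ and using \eqref{eq:scale}, we get
\begin{equation}\label{eq:close}
\E\|h_k-h\|_S^2\le\tfrac52\,4^kp.
\end{equation}
This also holds for $k=K$, since the left side is at most $2$.

\medskip
\noindent\textbf{Step 3 (Telescope).} For $1\le k\le K$, apply Lemma~\ref{lem:markov} to the family $h_\U-h_{\U'}$ indexed by $(\U,\U')\in\mathcal E^2$, with $\mu=\mu_{k-1}\otimes\mu_k$ and $q=q_{k-1}\otimes q_k$. By \eqref{eq:close} and the triangle inequality,
\[
\E\|h_{k-1}-h_k\|_S^2+\frac1n\le\tfrac52\,p\,(2^{k-1}+2^k)^2+p\le6\cdot4^kp.
\]
Combining this with \eqref{eq:kl}, $\Lambda\ge2$ and $pT^2\le2\|X\|_F^2/n$ gives
\[
\big(\E|\Delta(h_{k-1}-h_k)|\big)^2\le\frac{24\,t\,4^kp}{n}\Big(2\Lambda+\frac{120A_\W^2T^2}{4^k\gamma^2}\Big)\le4^kp^2+\Big(76\sqrt t\,\frac{\|X\|_FA_\W}{\gamma n}\Big)^2.
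\]
At one end of the chain, $h_K$ is constant, so $\Delta h_K=0$. At the other end, $|\Delta f|\le\sqrt2\,\|f\|_S$ and \eqref{eq:close} give $\E|\Delta(h-h_0)|\le\sqrt{5p}$. Hence
\[
|\Delta h|\le\E|\Delta(h-h_0)|+\sum_{k=1}^K\E|\Delta(h_{k-1}-h_k)|\le\sqrt{5p}+2^{K+1}p+76K\sqrt t\,\frac{\|X\|_FA_\W}{\gamma n}.
\]
By the minimality of $K$, $2^{K+1}p\le4\sqrt p$. Since $\sqrt5+4\le7$ and $76K\le76\log_4n\le56\ln n$, this proves \eqref{eq:main}.

\medskip
Finally, suppose that $\pi\{x\ne0\}\le p$. Let $\varphi$ equal $1$ on $\{x\ne0\}$, and on $\{x=0\}$ let it be the constant in $[0,1]$ that makes $\pi\varphi=p$. Then \eqref{eq:scale} holds as before, so $\pi_n\{x\ne0\}\le3p/2$. Every $h_\W$ equals $1$ where $x=0$. Both risks therefore lie in $[1-3p/2,1]$, and $|\Delta h_\W|\le3p/2\le7\sqrt p$. \qed

\end{document}
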